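# A Short Proof that Markets Can Be Learned from Aggregate Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller of m divisible goods posts prices and sees only the total demand of n buyers. Bei, Chen, Garg, Hoefer, and Sun (2016) proved that linear utilities and budgets with L-bit parameters can be recovered in polynomial time from O(n²m + nmL) such queries. We give a short proof of this theorem, with the improved bound O(nmL). The seller watches one good and lowers the other prices as far as possible without losing all customers for that good. Exactly one type of customer then remains, and the prices reveal its utility function. The same argument covers linear exchange markets. We also reprove the results of Bei et al. for Leontief and CES Fisher markets, with 2nm queries and without polynomial factorization.

## 1 Introduction

This paper concerns a seller who wants to find out who its customers are. Each customer has a private utility function and a private budget, and answers posted prices with a best affordable bundle. The seller chooses the prices but observes only the sum of these bundles.

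Bei et al. (2016) showed that this information suffices. Their main theorem concerns linear Fisher markets, and its proof has three parts. One procedure finds, for each good, the set of values that buyers assign to it. A second computes budgets from a list of candidate preference vectors. Finally, a dynamic program over the goods calls the second procedure repeatedly to decide which values belong to the same buyer.

If buyers are isolated one at a time, values never have to be matched to buyers. We show that any minimal price vector at which a fixed good still sells isolates a buyer. This observation replaces all three parts.

### 1.1 Preliminaries

A *Fisher market* has m divisible goods and n buyers. Buyer i has a budget $b_i$, a nonzero *preference vector* $\mathbf a_i=(a_{i1},\dots,a_{im})$, and the utility function

$$u_i(\mathbf x_i)=\Big(\sum_{j:\,a_{ij}>0}(a_{ij}x_{ij})^\rho\Big)^{1/\rho}.$$

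The exponent $\rho$ is a known constant. The utilities are *linear* if $\rho=1$, *CES* if $-\infty<\rho<1$ and $\rho\ne0$, and *Leontief* if $\rho=-\infty$. In the last case $u_i$ is the minimum of $a_{ij}x_{ij}$ over the goods with $a_{ij}>0$. All $a_{ij}$ and $b_i$ are integers in $[0,2^L)$.

In an *exchange market*, agent i owns an endowment $\mathbf e_i\ge0$ whose entries are ratios of L-bit integers. The *income* of an agent at prices $\mathbf p$ is $b_i$ in a Fisher market and $\mathbf e_i\cdot\mathbf p$ in an exchange market.

A *query* is a positive price vector $\mathbf p$. Every agent picks a best bundle within its income, breaking ties arbitrarily. The learner is told the total amount $Q_j(\mathbf p)$ of money spent on each good j. It knows n, m and L in advance.

Aggregate demand does not change if we rescale a preference vector, delete an agent without income, or merge agents with proportional preference vectors. We therefore assume that the deletions and mergers have been made. At most n agents remain, with positive incomes and pairwise non-proportional preference vectors. Merged budgets and endowments still have polynomial size. As in Bei et al., to *learn* the market is to list these agents, giving each preference vector up to scaling and each budget or endowment exactly.

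For linear markets, the only outside result we need is rounding by continued fractions (Schrijver 1986, Corollary 6.3a).

**Fact 1.** *Distinct fractions with denominators below $2^L$ differ by more than $2^{-2L}$. Hence at most one of them lies within distance $2^{-2L-1}$ of a given rational number. If there is one, it can be computed in polynomial time.*

### 1.2 Our Contribution

Our main contribution is the proof of Theorem 1 in Section 2.1. It needs no candidate lists, no separate procedure for budgets, and no recursion or dynamic program over the goods. It allows zero preferences and arbitrary tie-breaking. Like the original algorithm, ours is deterministic and does not use n.

We also prove the other three theorems of Bei et al., and we keep their numbering. All algorithms run in polynomial time.

| Theorem | Market | Queries in Bei et al. | Queries here |
|---|---|---|---|
| 1 | linear Fisher | $O(n^2m+nmL)$ | $O(nmL)$ |
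| 2 | linear exchange | $O(n^2m^2+nm^2L)$ | $O(nmL)$ |
| 3 | Leontief Fisher | $O(n^3m)$ | $2nm$ |
| 4 | CES Fisher | $O(n^3m)$ | $2nm$ |

### 1.3 Related Work

Balcan et al. (2014) learn a single buyer from demand queries, using O(mL) queries in the linear case. Bei et al. (2016) introduced the problem with many buyers that we study here. We use none of their lemmas, but we keep several of their ideas. For linear markets, these are watching the spending on one good, subtracting known buyers, and perturbing a price to expose an endowment. For the other markets, they are using prices in geometric progression and passing from CES to Leontief demand by a change of variables.

The work closest to our method is by Goldberg, Lock, and Marmolejo-Cossío (2022, Section 4). They learn a population of quasi-linear unit-demand bidders with integer values and an outside option. They find one bidder by successive binary searches, subtract it, and repeat. We take this plan from them, and our bound O(nmL) is the analogue of theirs. Their search first locates a hyperplane that contains a bid. It then works inside that hyperplane with differences of pairs of perturbed queries, and is verified by induction over the coordinates. Their theorem does not treat budgets or endowments. Our minimality argument does, and it needs no hyperplane, paired queries or induction over coordinates to locate a buyer.

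Section 3 combines two classical tools. One is Kronecker substitution, which stores a vector in the digits of a single number. The other is rational interpolation with Loewner matrices (Antoulas and Anderson 1986; Mayo and Antoulas 2007). We prove the versions that we need.

## 2 Linear Utilities

An agent with a linear utility function spends its whole income on goods j that maximize $a_{ij}/p_j$. Let $K=2^{2L+2}$ and fix a good k. A *k-query* is a price vector in which $p_k=K$ and all other prices are positive odd integers. For an agent with $a_{ik}>0$, put

$$v_{ij}=K\,a_{ij}/a_{ik}.$$

**Lemma 1.** *At a k-query $\mathbf p$, agent i spends its whole income on good k if $a_{ik}>0$ and $v_{ij}<p_j$ for all $j\ne k$. Otherwise it spends nothing on good k.*

*Proof.* If $a_{ik}=0$, some other good is strictly better. If $a_{ik}>0$, good k is strictly better than good j when $v_{ij}<p_j$, and strictly worse when $v_{ij}>p_j$. Equality would mean $Ka_{ij}=p_ja_{ik}$. Since $p_j$ is odd, K would divide $a_{ik}$, but $0<a_{ik}<K$. □

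In the first case of the lemma we say that i *buys* k. An agent who buys k continues to do so when other prices rise.

### 2.1 Fisher Markets

The algorithm keeps a list $\mathcal B$ of the buyers found so far, and we call the other buyers *new*. For a k-query $\mathbf p$, let $R(\mathbf p)$ be $Q_k(\mathbf p)$ minus the incomes of the listed buyers who buy k. By Lemma 1, this can be computed with one query, and it equals the total income of the new buyers who buy k. In particular, the test $R(\mathbf p)>0$ is monotone in each price $p_j$ with $j\ne k$.

Let $\bar{\mathbf p}$ be the k-query in which all other prices equal $2^LK-1$. Since $v_{ij}\le(2^L-1)K$, every buyer with $a_{ik}>0$ buys k at $\bar{\mathbf p}$.

> **Algorithm 1:** LIN-ISOLATE $(m,L)$
>
> **Input:** number of goods m, precision bound L
>
> **Output:** list $\mathcal B$ of preference vectors with budgets
>
> Start with $\mathcal B=\emptyset$. For $k=1,\dots,m$, repeat the following while $R(\bar{\mathbf p})>0$.
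>
> 1. Set $\mathbf p\leftarrow\bar{\mathbf p}$. For each $j\ne k$ in turn, use binary search to lower $p_j$ to the least positive odd integer for which $R(\mathbf p)>0$.
> 2. For each j, let $a_j$ be the fraction with denominator below $2^L$ that lies within $2^{-2L-1}$ of $p_j/K$.
> 3. Add $(\mathbf a,R(\mathbf p))$ to $\mathcal B$.

**Lemma 2.** *Suppose all entries of $\mathcal B$ are correct. After Step 1, exactly one new buyer i buys k, and*

$$p_j-2\le v_{ij}<p_j\qquad\text{for all }j\ne k.\tag{1}$$

*Step 2 returns $\mathbf a=\mathbf a_i/a_{ik}$.*

*Proof.* Step 1 maintains $R(\mathbf p)>0$, so some new buyer buys k at the final prices. Let i be any such buyer. Lemma 1 gives $v_{ij}<p_j$.

Suppose $v_{ij}<p_j-2$ for some j. Then $p_j-2$ is a positive odd integer. During the search for $p_j$, all other prices were at least their final values, so i would still have bought k with $p_j-2$ in place of $p_j$. This contradicts the choice of $p_j$ and proves (1).

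By (1), the fraction $a_{ij}/a_{ik}$ is within $2/K=2^{-2L-1}$ of $p_j/K$. By Fact 1, Step 2 returns $\mathbf a_i/a_{ik}$. This holds for every new buyer who buys k. No two buyers have proportional preference vectors, so there is only one. □

**Theorem 1.** *A linear Fisher market can be learned in polynomial time with $O(nmL)$ queries, without knowledge of n.*

*Proof.* By Lemma 2, each pass through Steps 1–3 adds one new buyer with its correct preference vector and budget. So the list stays correct, and there are at most n passes. The loop for good k ends only when all buyers with $a_{ik}>0$ are listed. Every buyer values some good, so all buyers are found.

Each binary search ranges over $2^{3L+1}$ odd integers. A pass therefore uses at most $(m-1)(3L+1)+1$ queries, and the loop tests use at most $n+m$ in total. All prices have O(L) bits, and all computations take polynomial time. □

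### 2.2 Exchange Markets

Lemmas 1 and 2 use only that incomes are positive, so they hold in exchange markets too. Only Step 3 has to change.

**Theorem 2.** *A linear exchange market can be learned in polynomial time with $O(nmL)$ queries, without knowledge of n.*

*Proof.* Let $\mathbf p$ and i be as in Lemma 2, so that $R(\mathbf p)=\mathbf e_i\cdot\mathbf p$. For $j\ne k$, let $\mathbf p'$ be $\mathbf p$ with $p_j$ raised by 2. Agent i still buys k at $\mathbf p'$. Another new agent $i'$ who buys k at $\mathbf p'$ does not buy it at $\mathbf p$, and so has $p_j\le v_{i'j}<p_j+2$. With (1), this gives $0<v_{i'j}-v_{ij}<4=2^{-2L}K$, contrary to Fact 1. Hence

$$R(\mathbf p')-R(\mathbf p)=2e_{ij}.$$

Thus $m-1$ further queries give $e_{ij}$ for all $j\ne k$, and the equation $R(\mathbf p)=\mathbf e_i\cdot\mathbf p$ gives $e_{ik}$. In Step 3 we add $(\mathbf a,\mathbf e_i)$ to the list. The rest of the proof of Theorem 1 is unchanged. □

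## 3 CES Utilities

Let $\sigma=\rho/(1-\rho)$, with $\sigma=-1$ for Leontief utilities. We use the convention $0^\sigma=0$. Constants in this section may depend on $\sigma$.

**Fact 2.** *The amount that buyer i spends on good k is*

$$b_i\,\frac{(a_{ik}/p_k)^\sigma}{\sum_j(a_{ij}/p_j)^\sigma}.\tag{2}$$

Indeed, the buyer spends its whole budget and purchases exactly the goods with $a_{ij}>0$. Across these goods, optimality makes $a_{ij}^\rho x_{ij}^{\rho-1}/p_j$ constant in the CES case and $a_{ij}x_{ij}$ constant in the Leontief case. Either way, $p_jx_{ij}$ is proportional to $(a_{ij}/p_j)^\sigma$.

We again fix a good k. Number the buyers with $a_{ik}>0$ as $1,\dots,r$, where $r\le n$ is unknown. It suffices to learn these buyers with 2n queries, since we can then repeat for every k and discard duplicates.

Let $B=2^{cL}$ for a large integer constant c. For $t=1,\dots,2n$, query the prices defined by

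$$p_k^{-\sigma}=B^k+t,\qquad p_j^{-\sigma}=B^j\quad(j\ne k).$$

Write $w_{ij}=(a_{ij}/a_{ik})^\sigma$. By (2), the answers give the values of

$$f(t)=\frac{Q_k(\mathbf p)}{B^k+t}=\sum_{i=1}^r\frac{b_i}{t+\lambda_i},\qquad\text{where }\lambda_i=\sum_{j=1}^m w_{ij}B^j.\tag{3}$$

The residues of f are the budgets, and each pole encodes a whole preference vector.

**Lemma 3.** *If c is large enough, then $\mathbf a_i/a_{ik}$ can be computed in polynomial time from any rational x with $|x-\lambda_i|\le1$. Consequently $|\lambda_i-\lambda_{i'}|\ge1$ for $i\ne i'$.*

*Proof.* Let $C=2^{\lceil|\sigma|\rceil L}$, so that each $w_{ij}$ is zero or lies in $[1/C,C]$. We recover the ratios $a_{ij}/a_{ik}$ in the order $j=m,\dots,1$. We have

$$\Big|B^{-j}\Big(x-\sum_{l>j}w_{il}B^l\Big)-w_{ij}\Big|\le CB^{-j}\sum_{l=0}^{j-1}B^l\le\frac{2C}{B}.$$

Once the ratios for $l>j$ are known, we can therefore compute a rational y with $|y-w_{ij}|\le3C/B$. For large c this error is below $1/(2C)$, so $a_{ij}=0$ exactly when $y<1/(2C)$.

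Otherwise y and $w_{ij}$ lie in $[1/(2C),2C]$, where the derivative of $y^{1/\sigma}$ has absolute value at most $2^{O(L)}$. For large c, it follows that $y^{1/\sigma}$ is within $2^{-2L-2}$ of $a_{ij}/a_{ik}$. We evaluate it to the same accuracy and apply Fact 1.

Finally, if $|\lambda_i-\lambda_{i'}|<1$, a single x would decode to both buyers, and so $i=i'$. □

### 3.1 Fisher Markets with Leontief Utilities

For $\sigma=-1$, the prices above are integers and the answers are rational. We use two standard results. First, the real roots of a nonzero rational polynomial can be approximated to within 1/4 in polynomial time (Basu, Pollack, and Roy 2006, Chapter 10). Second, Cauchy's determinant formula states that

$$\det\Big(\frac1{y_h+\lambda_i}\Big)_{h,i=1}^r=\frac{\prod_{h<i}(y_i-y_h)(\lambda_i-\lambda_h)}{\prod_{h,i}(y_h+\lambda_i)}.\tag{4}$$

**Theorem 3.** *A Leontief Fisher market can be learned in polynomial time with $2nm$ queries.*

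*Proof.* For $1\le s\le n$, let $A_s(x)$ be the matrix with rows $y=1,\dots,s$, columns $z=n+1,\dots,n+s$, and entries

$$\frac{(x+y)f(y)-(x+z)f(z)}{z-y}=\sum_{i=1}^r\frac{b_i(x-\lambda_i)}{(y+\lambda_i)(z+\lambda_i)}.$$

The left side shows that the polynomial $\det A_s(x)$ can be computed from the answers in polynomial time. The right side shows that

$$A_s(x)=U_s\,\mathrm{diag}\big(b_i(x-\lambda_i)\big)\,V_s^{\mathsf T},$$

where $U_s=(1/(y+\lambda_i))$ and $V_s=(1/(z+\lambda_i))$ are $s\times r$ matrices. Hence $\det A_s(x)$ is the zero polynomial for $s>r$. If $r\ge1$, then

$$\det A_r(x)=\gamma\prod_{i=1}^r(x-\lambda_i),\qquad\gamma=\det U_r\,\det V_r\prod_{i=1}^r b_i,\tag{5}$$

and $\gamma\ne0$ by (4) and Lemma 3.

Thus r is the largest s whose determinant is not the zero polynomial, and $r=0$ if there is none. We approximate the roots of (5) and apply Lemma 3. This gives the preference vectors, and hence the $\lambda_i$, exactly. By (3), the budgets are the unique solution of

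$$U_r\mathbf b=(f(1),\dots,f(r))^{\mathsf T}.\tag{6}$$

Repeating this for all m goods takes 2nm queries. □

### 3.2 Fisher Markets with CES Utilities

Identities (5) and (6) hold for every $\sigma\ne0$, but prices and answers may now be irrational. We show that the same algorithm works with rational prices and polynomially many bits of each answer. If the known constant $\rho$ is irrational, we take its digits to be available in polynomial time.

**Theorem 4.** *A CES Fisher market can be learned in polynomial time with $2nm$ queries.*

*Proof.* Let $H=mCB^m+n2^L$, which bounds every $\lambda_i$ and the total budget. Let $\tau=(2n+H)^{-n^2}$. By (4) and Lemma 3, both $|\det U_r|$ and $|\det V_r|$ are at least $\tau$. Since $b_i\ge1$, we get $|\gamma|\ge\tau^2$. Let $\delta>0$ be a small error parameter.

**Rounding the queries.** Replace each price by a rational within a factor $e^{\pm\delta}$ of it. By (2), this changes $Q_k$ by a factor within $e^{\pm2|\sigma|\delta}$. Reading the answers to within $\delta$ then gives each $f(t)$ to within $O(H\delta)$.

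Each coefficient of $\det A_s(x)$ is a sum of at most $n!\,2^n$ products of at most n numbers. Each of these numbers has size $O(nH)$ and is known to within $O(nH\delta)$. So the computed coefficients have error at most $M\delta$, where $M=(nH)^{O(n)}$. We choose $\delta$ so that

$$(n+1)(H+1)^nM\delta<\tau^24^{-n}.\tag{7}$$

**Finding the preferences.** By (7), the coefficient errors are below $\tau^2/2$. So r is the largest s for which the computed coefficient of $x^s$ in $\det A_s(x)$ exceeds $\tau^2/2$ in absolute value, and $r=0$ if there is none.

At the two points $\lambda_i\pm1/4$, the polynomial (5) has opposite signs and absolute value at least $\tau^24^{-n}$. By (7), the computed polynomial has the same signs there. It therefore has a root in each of the r disjoint intervals $(\lambda_i-1/4,\lambda_i+1/4)$. Its degree is r, so it has no other roots. We approximate these roots to within 1/4, and Lemma 3 gives the preference vectors exactly.

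**Finding the budgets.** We can now evaluate each $\lambda_i$ to within $\delta$ and solve (6) by Cramer's rule. The determinants involved have size at most $(nH)^{O(n)}$ and error at most $(nH)^{O(n)}\delta$, and the true denominator has absolute value at least $\tau$. Once its error is below $\tau/2$, each budget is obtained to within $(nH)^{O(n)}\delta/\tau^2$. We make this less than 1/2 and round to the nearest integer.

All conditions on $\delta$ can be met with $\log(1/\delta)$ polynomial in n, m and L. □

**Remark.** Theorems 3 and 4 also hold when the $a_{ij}$ and $b_i$ are ratios of L-bit integers. Clearing denominators in each $\mathbf a_i$ replaces L by mL. The lower bound on $|\gamma|$ loses a factor of at most $2^{nL}$, and the final rounding uses Fact 1 with nL in place of L. The number of queries is unchanged.
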